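\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bc}{\bm{c}}
\newcommand{\TTH}{\theta_{\mathrm{TTH}}}
\newcommand{\ate}{\hat\tau_{\mathrm{ATE}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\bf Minimax semi-supervised inference for the treatment heterogeneity explained by subgroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Treatment heterogeneity is usually reported through a few subgroups. We study how much of it $K$ subgroups can explain: the largest variance of the subgroup average effects over all partitions of the covariate space into $K$ parts. The data consist of $n$ labeled and $N-n$ unlabeled records. We assume bounded outcomes, a known propensity score with overlap, a covariate density on $[0,1]^d$ bounded above and below, and a $\gamma$-H\"older conditional average treatment effect (CATE). For $2\le K\le\infty$ we obtain the minimax rate
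\[
n^{-1/2}+n^{-4\gamma/(4\gamma+d)}+\min(\delta_n,K^{-1})^2,\qquad
\delta_n=\frac{(\log n/n)^{\gamma/(2\gamma+d)}}{\log n}.
\]
The lower bound holds for every $N$. The upper bound needs no unlabeled data if $K\le1/\delta_n$ or $\gamma\ge d/2$, and otherwise holds for $N\ge n^2$. For fixed finite $K$, root-$n$ estimation is therefore possible exactly when $\gamma\ge d/2$. No margin condition is assumed, because optimal subgroups always satisfy one. If smoothness is replaced by a CATE estimate with $L_2$ error $\varepsilon\in[n^{-1/2},1]$, the optimal worst-case error for fixed finite $K$ is $n^{-1/2}+\varepsilon^{4/3}$. For $\gamma\ge d/2$ we also give normal confidence intervals, provided the optimal partition is unique and the limiting variance is positive.
\end{abstract}

\section{Introduction}

A treatment rarely has the same effect on everyone, and a study that finds variation has to decide how to describe it. Let $A\in\{0,1\}$ be a treatment, $X$ a vector of covariates, and $Y(0),Y(1)$ the potential outcomes. The conditional average treatment effect (CATE) is $\tau(x)=\E[Y(1)-Y(0)\mid X=x]$. Its variance $\TTH=\Var[\tau(X)]$ is the total treatment heterogeneity (TTH) \citep{levy,hines}. To judge whether a simple description is adequate, \citet{az} compare the TTH with the explained treatment heterogeneity (ETH) of a working model, and estimate both from labeled and unlabeled data. Their ETH theory covers linear models. They mention decision trees and other non-linear models as further candidates.

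We consider the working model that underlies most applied reports, a division of the population into subgroups. The ETH of the best $K$ subgroups is
\begin{equation}\label{eq:target}
\theta_K:=\sup_{G}\ \Var\bigl\{\E[\tau(X)\mid G(X)]\bigr\},\qquad \theta_\infty:=\TTH,
\end{equation}
where $G$ ranges over measurable maps with at most $K$ values. It bounds the ETH of every tree with $K$ leaves \citep{athey} and of every division into $K$ groups by predicted benefit \citep{gates}. A small ratio $\theta_K/\TTH$ thus rules out all descriptions by $K$ subgroups at once.

The best partition thresholds the unknown CATE, and this is the source of the difficulty. Functionals that involve such a threshold, such as $\E[\tau(X)_+]$, are non-regular \citep{luedtke}. Over H\"older classes they can be estimated only logarithmically faster than the function itself \citep{lns,hjm}. The TTH, in contrast, is a quadratic functional, for which smoothness $d/4$ is the classical root-$n$ threshold \citep{br,bm,robins}. We ask where $\theta_K$ lies between these two cases, how the answer depends on $K$, and what unlabeled data can change.

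The closest earlier work concerns causal clustering. \citet{kkk} introduce $k$-means clustering of conditional counterfactual means. They obtain root-$n$ inference for the clustering risk at a fixed number of clusters, assuming a margin condition near the cluster boundaries. \citet{ohnishi} develop inference for the path of these risks across $K$, together with an $R^2$ curve for optimized groupings. The parameter \eqref{eq:target} and the use of corrected scores to estimate it come from this line of work, in which we are not aware of a minimax theory. Semi-supervised estimation of explained variance without treatments is studied by \citet{caiguo} and \citet{zb}.

\paragraph*{Main contribution}
Our main result, Theorem \ref{t:main}, gives the minimax rate for $\theta_K$ with its exact logarithmic factor, uniformly in $2\le K\le\infty$. The model has bounded outcomes, a known propensity score, a covariate density bounded above and below, and a $\gamma$-H\"older CATE. When $\gamma<d/2$ and $K>1/\delta_n$, the upper bound uses $N\ge n^2$ records. For fixed finite $K$ the rate is $n^{-1/2}+\delta_n^2$ for every $N$. The exponent of $\delta_n^2$ is twice that of CATE estimation, and the root-$n$ threshold is $\gamma=d/2$, endpoint included. For $d/4\le\gamma<d/2$, a large unlabeled sample permits root-$n$ estimation of the total heterogeneity, whereas no unlabeled sample does so for the part explained by two subgroups.

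Three further results accompany the rate.
\begin{itemize}
\item Every optimal partition satisfies a linear margin condition, and nearly optimal partitions nearly do (Theorem \ref{t:margin}). The constants are free of $K$ and of the distribution.
\item Given only a CATE estimate with $L_p$ error $\varepsilon\in[n^{-1/2},1]$ and a known propensity score, the optimal worst-case error for fixed finite $K\ge2$ is $n^{-1/2}+\varepsilon^{2p/(p+1)}$ (Theorem \ref{t:black}). The $L_2$ accuracy $o(n^{-1/4})$ that suffices for the TTH in \citet{az} is therefore insufficient for subgroups. The threshold is $n^{-3/8}$.
\item When the non-parametric error terms are $o(n^{-1/2})$, the estimator has a first-order expansion. This gives confidence intervals if the optimal partition is unique and the variance is non-degenerate (Theorem \ref{t:limit}).
\end{itemize}

\paragraph*{Organization}
Section \ref{s:sub} presents the margin inequality and an estimator based on an arbitrary CATE learner. Section \ref{s:minimax} refines the estimator and gives the minimax rate and the limit theory. Section \ref{s:disc} is a discussion. All proofs are in the Supplementary Material.

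\paragraph*{Notation}
Write $T=\tau(X)$, $\bar\tau=\E T$ and $y_+=\max(y,0)$. The norm of $L_p(P_X)$ is $\|\cdot\|_p$, and $\PP_I$ is the average over an index set $I$. The H\"older ball $\mathcal H(\gamma,L)$ contains the functions on $[0,1]^d$ whose derivatives of order at most $\lceil\gamma\rceil-1$ are bounded by $L$, the highest ones being H\"older continuous with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. The letter $C$ denotes a positive constant that may change between occurrences. It never depends on $n$, $N$ or $K$.

\section{The heterogeneity explained by $K$ subgroups}\label{s:sub}

We observe i.i.d.\ labeled records $Z_i=(X_i,A_i,Y_i)$, $i\le n$, and independent unlabeled records $(X_i,A_i)$, $n<i\le N$, with the same distribution of $(X,A)$. For convenience $n$ and $N$ are multiples of three. Let $\pi(x)=P(A=1\mid X=x)$ and $\mu_a(x)=\E[Y(a)\mid X=x]$.

\begin{assumption}\label{a:id}
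Given $X$, the pair $(Y(0),Y(1))\in[0,1]^2$ is independent of $A$, and $Y=Y(A)$. Also, $\pi_0\le\pi(X)\le1-\pi_0$ for a constant $\pi_0>0$.
\end{assumption}

\subsection{A margin inequality}

A \emph{codebook} is a finite set $\bc=\{c_1<\dots<c_r\}\subset[-1,1]$. Its gaps and boundaries are $\Delta_j=c_{j+1}-c_j$ and $b_j=(c_j+c_{j+1})/2$. The nearest-point map is $q_{\bc}(y)=c_1+\sum_j\Delta_j\ind(y>b_j)$. Define
\[
R(\bc)=\E[T-q_{\bc}(T)]^2,\qquad R_K=\inf_{|\bc|\le K}R(\bc),\qquad e_K(\bc)=R(\bc)-R_K .
\]
Since $T\in[-1,1]$, allowing points outside $[-1,1]$ does not lower $R_K$. Equally spaced points show that $R_K\le K^{-2}$.

The within-group variance of a partition is at least $R(\bc)$ for the codebook of its group means. Conversely, the partition induced by $q_{\bc}$ has within-group variance at most $R(\bc)$. Hence $\theta_K=\TTH-R_K$. Moreover,
\begin{equation}\label{eq:loss}
[y-q_{\bc}(y)]^2=y^2-2c_1y+c_1^2-2\sum_j\Delta_j(y-b_j)_+ .
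\end{equation}
With $\Psi(b)=\E(T-b)_+$, this gives
\begin{equation}\label{eq:V}
\theta_K=\sup_{|\bc|\le K}V(\bc)-\bar\tau^2,\qquad
V(\bc):=\E T^2-R(\bc)=2c_1\bar\tau-c_1^2+2\sum_j\Delta_j\Psi(b_j).
\end{equation}
The value $\Psi(b)$ is hard to estimate when $T$ has much mass near $b$. The next result shows that a good codebook cannot place a substantial gap at such a point.

\begin{theorem}\label{t:margin}
(a) For every distribution of $T$ on $[-1,1]$, every $K\le\infty$, every codebook with $|\bc|\le K$, and every $u\ge0$,
\[
\sum_j\Delta_j\,P(|T-b_j|\le u)\le4u+2\sqrt{e_K(\bc)} .
\]
(b) Let $\bm T$ be a square-integrable random vector. Let $\bc$ minimize $\E\min_j\|\bm T-c_j\|^2$ over all sets of at most $K<\infty$ points of the Euclidean space. Then for $i\ne j$ and $u>0$,
\[
P\bigl(c_j\text{ is nearest to }\bm T,\ \|\bm T-c_i\|^2-\|\bm T-c_j\|^2\le u\bigr)\le\frac{2u}{\|c_i-c_j\|^2}.
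\]
\end{theorem}

\begin{remark}[Margin conditions in the literature]
It is classical that optimal boundaries carry no mass \citep[Theorem 4.2]{gl}. Theorem \ref{t:margin} quantifies this fact. By part (b), for bounded features with a unique unrestricted optimal codebook, the margin condition in Definition 3.1 of \citet{kkk} always holds with exponent one. The condition of \citet{levrard} also requires a small constant, and remains a real restriction.
\end{remark}

\subsection{A semi-supervised estimator}

Split the labeled indices into three equal folds $I_k$, and do the same for the unlabeled indices. Let $G_k$ be the union of the two $k$th folds. Fold indices are read modulo three.

\paragraph*{Step 1: Pseudo-outcomes and threshold weights}
From $G_{k+1}$, fit $\hat\pi_k\in[\pi_0,1-\pi_0]$ and $\hat\mu_{a,k}\in[0,1]$. Form the doubly robust pseudo-outcome \citep{kennedy}
\[
\hat\varphi_k(Z)=\frac{A-\hat\pi_k(X)}{\hat\pi_k(X)[1-\hat\pi_k(X)]}[Y-\hat\mu_{A,k}(X)]+\hat\mu_{1,k}(X)-\hat\mu_{0,k}(X).
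\]
It is bounded, and its regression on $X$ is $\tau+B_k$, where
\[
B_k=(\hat\pi_k-\pi)\left(\frac{\hat\mu_{1,k}-\mu_1}{\hat\pi_k}+\frac{\hat\mu_{0,k}-\mu_0}{1-\hat\pi_k}\right).
\]
When $\pi$ is known we take $\hat\pi_k=\pi$, so that $B_k=0$. Using only data outside $G_k$, obtain a CATE estimate $\hat\tau_k\in[-1,1]$ and weights $W_{k,b}(x)$ that stand in for $\ind\{\tau(x)>b\}$. The \emph{plug-in weights} are $W_{k,b}=\ind(\hat\tau_k>b)$.

\paragraph*{Step 2: Maximization over codebooks}
Following the semi-supervised debiasing of \citet{zb} and \citet{az}, put
\[
\mathcal L_k(W,b)=\PP_{G_k}[(\hat\tau_k-b)W]+\PP_{I_k}[(\hat\varphi_k-\hat\tau_k)W].
\]
A \emph{grid codebook} is a non-empty subset of $n^{-2/7}\mathbb Z\cap[-1,1]$. Its boundaries belong to $\mathcal B=\frac12n^{-2/7}\mathbb Z\cap[-1,1]$. Algorithm \ref{alg} maximizes an estimate of \eqref{eq:V} over grid codebooks. The objective is a sum over consecutive pairs of points, so dynamic programming finds the exact maximum.

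\begin{algorithm}[ht]
\caption{The semi-supervised subgroup ETH estimator}\label{alg}
\begin{algorithmic}[1]
\State For $k=1,2,3$, obtain $\hat\varphi_k$, $\hat\tau_k$ and $(W_{k,b})_{b\in\mathcal B}$ without using $G_k$.
\State Compute $\ate=\frac13\sum_k\mathcal L_k(1,0)$ and $\hat\Psi(b)=\frac13\sum_k\mathcal L_k(W_{k,b},b)$ for $b\in\mathcal B$.
\State Let $\hat\bc_K$ maximize, over grid codebooks with at most $K$ points,
\[
\hat V(\bc)=2c_1\ate-c_1^2+2\sum_j\Delta_j\hat\Psi(b_j).
\]
\State \Return $\hat\theta_K=\hat V(\hat\bc_K)-\ate^2$, truncated to $[-2,2]$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical properties}

We first allow any covariate space and any CATE learner.

\begin{assumption}\label{a:black}
For some $p\in[1,\infty]$ and $\varepsilon_n\in(0,1]$, and for each $k$, we have $\|\hat\tau_k-\tau\|_p\le\varepsilon_n$ and $\|B_k\|_1\le\rho_n$ with probability at least $1-\alpha_n$.
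\end{assumption}

For $p=\infty$, read $p/(p+1)$ as one.

\begin{theorem}\label{t:black}
(a) Under Assumptions \ref{a:id} and \ref{a:black}, Algorithm \ref{alg} with plug-in weights satisfies
\[
\E\sup_{1\le K\le\infty}|\hat\theta_K-\theta_K|\le C\bigl(n^{-1/2}+\varepsilon_n^{2p/(p+1)}+\rho_n+\alpha_n\bigr),
\]
where $C$ depends only on $\pi_0$.

(b) Let $X$ be uniform on $[0,1]$, let $\pi$ be known, and put $\check\tau(x)=x/8$. Fix $2\le K<\infty$. There is a constant $a_K>0$ such that, for all $p\in[1,\infty]$, $N\ge n$ and $\varepsilon\in[n^{-1/2},1]$,
\[
\inf_{\hat\theta}\ \sup_{P:\ \|\tau-\check\tau\|_p\le\varepsilon}\E|\hat\theta-\theta_K|\ge a_K\bigl(n^{-1/2}+\varepsilon^{2p/(p+1)}\bigr).
\]
The supremum is over such distributions satisfying Assumption \ref{a:id}.
\end{theorem}

\begin{remark}[The cost of a non-linear working model]
A CATE estimate with $L_2$ error of order $n^{-1/4}$ guarantees only the rate $n^{-1/3}$ for $\theta_2$. Part (b) shows that no debiasing scheme improves on this without further structure, even in a randomized trial with a known covariate distribution.
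\end{remark}

\section{Minimax estimation under smoothness}\label{s:minimax}

\begin{assumption}\label{a:holder}
The density of $X$ on $[0,1]^d$ lies between constants $f_-\in(0,1]$ and $f_+\ge1$, and $\tau\in\mathcal H(\gamma,L)$ for constants $\gamma,L>0$.
\end{assumption}

Neither the density nor $\mu_0$ needs to be smooth. Define
\[
\delta_n=\frac{(\log n/n)^{\gamma/(2\gamma+d)}}{\log n},\qquad
r_{n,K}=n^{-1/2}+n^{-4\gamma/(4\gamma+d)}+\min(\delta_n,K^{-1})^2 .
\]
The next assumption covers an estimated propensity score. When $\pi$ is known, it holds with $\rho_n=\alpha_n=0$.

\begin{assumption}\label{a:nuis}
For each $k$, $\|B_k\|_\infty\le\rho_n$ with probability at least $1-\alpha_n$, where $\rho_n\le n^{-1/2}+\delta_n^2$.
\end{assumption}

\subsection{Multi-resolution weights}\label{s:weights}

The CATE can be located uniformly to within a multiple of $\delta_n\log n$. We construct weights whose \emph{expectation} resolves a threshold at the finer scale $\delta_n$. Combining a pilot estimate with a polynomial approximation follows \citet{cailow} and \citet{hjm}. To obtain the exact logarithm, we estimate each monomial at several resolutions and keep only the products of small total resolution. This is the truncation of \citet{smolyak}, and related truncations are used for smooth functionals by \citet{kp} and \citet{robins}.

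If $\gamma>d/2$, we replace $\gamma$ by $d/2$ in this construction and its analysis, including in $\delta_n$. This changes only the H\"older radius. Take a large constant $C_0$, then a large integer $C_1$, and then a small constant $\kappa>0$. Let $\ell$ be the largest odd integer below $\kappa\log n$, and set
\[
h=\bigl\lceil(n/\log n)^{1/(2\gamma+d)}\bigr\rceil^{-1},\quad \Lambda=C_0h^\gamma,\quad D=4\ell,\quad J=C_1D,\quad m=\Bigl\lfloor\frac{f_-nh^d}{12D}\Bigr\rfloor .
\]

\paragraph*{Step 1: Local fits}
Partition $[0,1]^d$ into cubes $Q$ of side $h$. In each cube, take the first $2Dm$ records of $I_{k+2}$ that fall there. If some cube has too few, set $\hat\tau_k$ and all weights to zero. Otherwise, use $Dm$ of these records as a pilot batch and divide the rest into $D$ batches of size $m$.

The \emph{level-$j$ fit} at $x\in Q$ from a batch of size $s$ is defined as follows. Let $Q'$ be the dyadic subcube of $Q$ of side $2^{-j}h$ that contains $x$. Let $\bm\phi$ list the Legendre polynomials on $Q'$ of total degree less than $\gamma$, orthonormal for the uniform distribution on $Q'$ and zero outside $Q'$. If all eigenvalues of $2^{jd}s^{-1}\sum_i\bm\phi(X_i)\bm\phi(X_i)^\top$ lie in $[f_-/(2f_+),2f_+/f_-]$, regress $\hat\varphi_k$ on $\bm\phi$ by least squares and evaluate at $x$. Otherwise return zero.

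Let $\hat\tau_k$ be the level-zero fit from the pilot batch, truncated to $[-1,1]$. Let $\hat f_{l,j}$ be the level-$j$ fit from batch $l$, for $1\le l\le D$ and $0\le j\le J$.

\paragraph*{Step 2: Weights}
Since $\ell$ is odd, the following approximation of a step function is a polynomial of degree at most $D$:
\[
\Phi(u)=\sum_{r=0}^D\beta_ru^r:=\frac{\int_{-1}^u[\sin(\ell\arcsin v)/v]^4\,dv}{\int_{-1}^1[\sin(\ell\arcsin v)/v]^4\,dv}.
\]
For given $x$ and $b$, put $v_{l,0}=[\hat f_{l,0}(x)-b]/(2\Lambda)$ and $v_{l,j}=[\hat f_{l,j}(x)-\hat f_{l,j-1}(x)]/(2\Lambda)$ for $j\ge1$. Define
\begin{equation}\label{eq:Phihat}
\hat\Phi=\sum_{r=0}^D\beta_r\hat u_r,\qquad \hat u_0=1,\qquad
\hat u_r=\sum_{j_1+\dots+j_r\le J}\ \prod_{l=1}^rv_{l,j_l}.
\end{equation}
If $|\hat\tau_k(x)-b|\le\Lambda$, let $W_{k,b}(x)$ be $\hat\Phi$ truncated to $[-n,n]$. Otherwise let $W_{k,b}(x)=\ind\{\hat\tau_k(x)>b\}$.

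\subsection{The minimax rate}

\begin{theorem}\label{t:main}
Let $\mathcal P$ be the class of distributions satisfying Assumptions \ref{a:id} and \ref{a:holder} with a given, known propensity score. There are constants $C$ and $n_0$, depending only on $(d,\gamma,L,f_-,f_+,\pi_0)$, such that the following hold for all $N\ge n\ge n_0$ and $2\le K\le\infty$.
\begin{enumerate}
\item[(a)] Every estimator $\hat\theta$ satisfies $\sup_{\mathcal P}\E|\hat\theta-\theta_K|\ge r_{n,K}/C$.
\item[(b)] Algorithm \ref{alg} with multi-resolution weights satisfies
\[
\sup_{\mathcal P}\ \E\sup_{1\le K'\le\infty}|\hat\theta_{K'}-\theta_{K'}|\le C(n^{-1/2}+\delta_n^2).
\]
\item[(c)] If $N\ge n^2$, the second-order estimator $\tilde\theta$ of the TTH defined in \eqref{eq:U} satisfies
\[
\sup_{\mathcal P}\E|\tilde\theta-\theta_K|\le C\bigl(n^{-1/2}+n^{-4\gamma/(4\gamma+d)}+K^{-2}\bigr).
\]
\end{enumerate}
The minimax risk is therefore of order $r_{n,K}$ whenever $K\le1/\delta_n$, or $\gamma\ge d/2$, or $N\ge n^2$. If $\pi$ is estimated and Assumption \ref{a:nuis} holds, the bounds in (b) and (c) hold with $C(\rho_n+\alpha_n)$ added.
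\end{theorem}

\begin{remark}[Dependence on the number of subgroups]
Let $\gamma<d/2$ and $N\ge n^2$. The risk has the same order $\delta_n^2$ from $K=2$ up to $K=1/\delta_n$. It then \emph{decreases} like $K^{-2}$ until it reaches the classical rate for a quadratic functional. Thus the heterogeneity explained by a few subgroups is harder to estimate than the total heterogeneity.
\end{remark}

\begin{remark}[The lower bound]
Moment matching \citep{lns,cailow} hides a change in $\Psi(b)$ at a fixed threshold. Here the thresholds are optimized, and can move in response to a perturbation. We therefore start from a smooth CATE that is flat at a dense set of levels, in the manner of \citet{whitney}. Wherever the optimal boundaries fall within its range, a flat region is available to perturb. The moment-matched priors are localized, so that neighboring boundaries do not cancel the change when $K$ is large.
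\end{remark}

\subsection{Root-$n$ inference}

Fix the distribution and $K\le\infty$. Put $T_0=T-\bar\tau$. For finite $K$, let $\mathcal G_K$ be the set of random variables $g=q_{\bc}(T)-\bar\tau$ with $|\bc|\le K$ and $e_K(\bc)=0$, identified up to almost sure equality. Put $\mathcal G_\infty=\{T_0\}$. Given functions $\mu_a^*\in[0,1]$, which may differ from $\mu_a$, let $\varphi^*$ be the pseudo-outcome built from $(\pi,\mu_0^*,\mu_1^*)$. Let $\xi=\varphi^*(Z)-T$, so that $\E(\xi\mid X)=0$.

\begin{theorem}\label{t:limit}
Let Assumption \ref{a:id} hold, and let $\|\hat\pi_k-\pi\|_2+\|\hat\mu_{a,k}-\mu_a^*\|_2=o_p(1)$ for all $a$ and $k$. Suppose that one of the following holds with $\rho_n=o(n^{-1/2})$ and $\alpha_n=o(1)$:
\begin{enumerate}
\item[(i)] plug-in weights are used, and Assumption \ref{a:black} holds with $\varepsilon_n^{2p/(p+1)}=o(n^{-1/2})$;
\item[(ii)] multi-resolution weights are used, and Assumptions \ref{a:holder} and \ref{a:nuis} hold with $\gamma\ge d/2$.
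\end{enumerate}
Then, as $n\to\infty$ with any $N\ge n$,
\[
\hat\theta_K-\theta_K=\sup_{g\in\mathcal G_K}\left\{\frac1N\sum_{i=1}^N(2g_iT_{0i}-g_i^2-\theta_K)+\frac2n\sum_{i=1}^ng_i\xi_i\right\}+o_p(n^{-1/2}).
\]
Suppose in addition that $\mathcal G_K=\{g\}$ and that
\[
\sigma_K^2:=4\E(g^2\xi^2)+\frac nN\Var(2gT_0-g^2)
\]
is bounded away from zero. Then $\sqrt n(\hat\theta_K-\theta_K)/\hat\sigma_K\to N(0,1)$ in distribution. Here $\hat\sigma_K^2$ is the sample version of $\sigma_K^2$ in which, on fold $k$, the variables $g$, $T_0$ and $\xi$ are replaced by $q_{\hat\bc_K}(\hat\tau_k)-\ate$, $\hat\tau_k-\ate$ and $\hat\varphi_k-\hat\tau_k$.
\end{theorem}

\begin{remark}[What the unlabeled records contribute]
For fixed finite $K$ and known $\pi$ they cannot change the rate, but they help in two other ways.
\begin{itemize}
\item \textbf{Efficiency.} Suppose the optimal subgroups were revealed and their indicators used as the linear working model of \citet{az}. Since $\E(T_0\mid g)=g$, their optimally weighted variance formula becomes $4\E(g^2\xi^2)+4\E[g^2(T_0-g)^2]+(n/N)\Var(g^2)$. This exceeds $\sigma_K^2$ by $4(1-n/N)\E[g^2(T_0-g)^2]\ge0$.
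\item \textbf{Robustness.} We always have $\|B_k\|_\infty\le C\|\hat\pi_k-\pi\|_\infty$, and $\hat\pi_k$ uses $N/3$ records. If $\pi$ can be estimated uniformly at any polynomial rate, the conditions on $\rho_n$ hold once $N$ is a sufficiently large power of $n$. The outcome regressions may then be misspecified.
\end{itemize}
\end{remark}

\section{Discussion}\label{s:disc}

Optimizing over subgroups makes the explained heterogeneity non-smooth, but it also limits the mass near the subgroup boundaries. The balance between these two effects produces the term $\min(\delta_n,K^{-1})^2$, and with it the threshold $\gamma=d/2$ for a fixed number of subgroups.

Several questions remain. For $\gamma<d/2$ and $K\gg1/\delta_n$, we have not determined the smallest $N$ that gives the rate $r_{n,K}$. The multi-resolution weights depend on the model constants and are designed to establish the rate. The plug-in weights need no such tuning, but we report no numerical study of either. The intervals of Theorem \ref{t:limit} are pointwise and exclude the case of no heterogeneity. Finally, Theorem \ref{t:margin}(b) suggests a parallel minimax theory for trials with several arms, which we have not developed.

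\newpage
\begin{center}{\Large\bf Supplementary material}\end{center}
\appendix
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\section{Auxiliary lemmas}

For a random variable $U$, write $|U|_4=(\E U^4)^{1/4}$.

\begin{lemma}\label{l:max}
Let $(T_i',f_i)$, $i\le s$, be i.i.d.\ real pairs with empirical measure $\PP_s$. For every integer $r\ge0$,
\[
\E\sup_{\bc}\bigl|(\PP_s-P)[f\,q_{\bc}(T')^r]\bigr|\le12(\E f^2/s)^{1/2},
\]
where the supremum is over codebooks of all sizes.
\end{lemma}

Given a scale $t>0$, define
\[
\omega_b(x)=\min\{1,t^2/[\tau(x)-b]^2\},\qquad w(b)=\E\omega_b(X),\qquad \Gamma_{k,b}=W_{k,b}-\ind(\tau>b).
\]
With $q=q_{\bc}(T)$, the error that $\hat V(\bc)$ would have under the true indicators is
\[
S(\bc)=\frac13\sum_k\bigl\{\PP_{G_k}[2q\hat\tau_k-q^2]+\PP_{I_k}[2q(\hat\varphi_k-\hat\tau_k)]\bigr\}-V(\bc).
\]

\begin{lemma}\label{l:red}
Let $t\in[n^{-2/7},1]$. Suppose that for each $k$ there is an event $\Omega_k$ of probability at least $1-\alpha$ on which $\|B_k\|_1\le\rho$ and $\mathcal L_k(\Gamma_{k,b},b)=a_{k,b}+F_{k,b}$ for all $b\in\mathcal B$, where
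\begin{equation}\label{eq:cond}
|a_{k,b}|\le C[tw(b)+t^2+\rho],\qquad
\E(F_{k,b}^4\ind_{\Omega_k})\le Cn^{-2/7}t^6[w(b)+t]^2 .
\end{equation}
Then there is a random variable $\zeta\ge0$ with $\E\zeta\le C(t^2+\rho)$ and the following property. On $\bigcap_k\Omega_k$, for every $K$ and every grid codebook $\bc^\circ$ with $|\bc^\circ|\le K$ and $e_K(\bc^\circ)\le t^2$,
\begin{equation}\label{eq:sand}
S(\bc^\circ)-\zeta\le\hat V(\hat\bc_K)-\sup_{|\bc|\le K}V(\bc)\le S(\hat\bc_K)-\tfrac12e_K(\hat\bc_K)+\zeta .
\end{equation}
One may take for $\bc^\circ$ the rounding to the grid of any optimal codebook, or the whole grid if $K=\infty$. Moreover,
\[
\E\sup_K|\hat\theta_K-\theta_K|\le C(n^{-1/2}+t^2+\rho+\alpha).
\]
\end{lemma}

\paragraph*{Conventions for the multi-resolution weights}
The number of records of $I_{k+2}$ in a cube is binomial with mean at least $f_-nh^d/3\ge4Dm$. By Chernoff's bound, some cube has too few records with probability at most $h^{-d}e^{-nh^d/C}\le C/n$. We may therefore analyze the weights as if each training fold were continued to an infinite i.i.d.\ sequence. This changes the bounded estimator only on an event of probability at most $C/n$.

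With this convention, all batches in all cubes are independent, and a batch in $Q$ is i.i.d.\ from the law of $Z$ given $X\in Q$. In Lemmas \ref{l:fit} and \ref{l:weights}, Assumptions \ref{a:id} and \ref{a:holder} hold with $\gamma\le d/2$, and we condition on the nuisance fold $G_{k+1}$.

\begin{lemma}\label{l:fit}
Let $\hat f(x)$ be a level-$j$ fit from a batch of size $s$, and put $s'=2^{-jd}s$. The eigenvalue check fails with probability at most $Ce^{-s'/C}$. When it succeeds, conditionally on the covariates of the batch, the bias of $\hat f(x)$ for $\tau(x)$ is at most $C[(2^{-j}h)^\gamma+\|B_k\|_\infty]$ in absolute value. The centered fit exceeds $y$ in absolute value with conditional probability at most $2e^{-s'y^2/C}$.
\end{lemma}

\begin{lemma}\label{l:weights}
Let $t=\delta_n$ and $\|B_k\|_\infty\le n^{-1/2}+\delta_n^2$. The constants $C_0,C_1,\kappa$ can be chosen so that, for large $n$, all $x$ and all $b\in[-1,1]$,
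\[
P\{|\hat\tau_k(x)-\tau(x)|>\Lambda\}\le n^{-20},\quad
|\E\Gamma_{k,b}(x)|\le C\omega_b(x)^{3/2},\quad
|\Gamma_{k,b}(x)|_4\le Cn^{1/20}\omega_b(x).
\]
\end{lemma}

\begin{lemma}\label{l:flat}
Let $\gamma<d$. For every $j\ge1$ there are a function $f:[0,1]^d\to[0,1]$ in $\mathcal H(\gamma,C)$ and $2^{jd}$ disjoint cubes with sides in $[2^{-j-1},2^{-j}]$, such that $f=i2^{-jd}$ on the $i$th cube, $0\le i<2^{jd}$. The constant $C$ depends only on $\gamma$ and $d$.
\end{lemma}

\begin{lemma}\label{l:prior}
There is a universal $\eta\in(0,1]$ with the following property. For every integer $\ell\ge2$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $2\ell-1$, such that $H(z)=\int(u-z)_+\,d(\nu_1-\nu_0)(u)$ is $1$-Lipschitz and
\[
H(0)=\eta/\ell,\qquad |H(z)|\le\eta/(\ell^3z^2)\quad(z\ne0).
\]
\end{lemma}

\paragraph*{Conventions for the lower bounds}
We take $X$ uniform, the given $\pi$, and binary outcomes with $\mu_0=1/2$ and $\mu_1=1/2+\tau$, where $|\tau|\le1/4$. The law of the unlabeled records does not depend on $\tau$, so they can be ignored.

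We use Le Cam's method in the following form. Suppose that two priors give data distributions within total variation distance $1/4$. Suppose also that $\theta_K\le y$ under the first and $\theta_K\ge y+\Delta$ under the second, each with probability at least $7/8$. Thresholding an estimator at $y+\Delta/2$ then shows that its maximal risk is at least $\Delta/8$.

\begin{lemma}\label{l:mix}
Let $\tau=\tau_0+M\sum_QU_Q\psi_Q$, where the $Q$ are disjoint cubes of side $h$, $\tau_0\in[0,1/8]$ is constant on each $Q$, $|\psi_Q|\le\ind_Q$, and $0<M\le1/8$. Consider two priors under which the $U_Q\in[-1,1]$ are independent. Put $\lambda=6nh^dM^2$.
\begin{enumerate}
\item[(a)] If each $U_Q$ has the same moments up to order $r_0$ under both priors, the total variation distance between the data distributions is at most $h^{-d}(\sum_{r>r_0}\lambda^r/r!)^{1/2}$.
\item[(b)] If all $U_Q$ vanish under the first prior and are uniform signs under the second, the Kullback--Leibler divergence of the second data distribution from the first is at most $h^{-d}\sum_{r\ge2}\lambda^r/r!$.
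\end{enumerate}
\end{lemma}

\section{Proof of lemmas}

\begin{proof}[Proof of Lemma \ref{l:max}]
First consider the functions $f\ind(T'>b)$, $b\in[-\infty,\infty)$. Symmetrize, condition on the data, and order the observations by decreasing $T_i'$. The symmetrized sums are partial sums of a martingale. Doob's $L_2$ inequality therefore bounds the expected supremum by $4(\E f^2/s)^{1/2}$. Finally,
\[
q_{\bc}(y)^r=c_1^r+\sum_j(c_{j+1}^r-c_j^r)\ind(y>b_j),
\]
and the absolute values of these coefficients sum to at most three.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:red}]
Let $\Xi=\max_{k,b}|F_{k,b}|\ind_{\Omega_k}/[w(b)+t]^{1/2}$. Since $|\mathcal B|\le5n^{2/7}$, we have $\E\Xi^4\le Ct^6$. On $\Omega_k$, $|F_{k,b}|\le t[w(b)+t]+\Xi^2/t$. Put $\zeta'=t^2+\rho+\Xi^2/t$. Then $\E\zeta'\le C(t^2+\rho)$ and, on $\bigcap_k\Omega_k$,
\[
|\mathcal L_k(\Gamma_{k,b},b)|\le C[tw(b)+\zeta']\qquad\text{for all }k\text{ and }b\in\mathcal B .
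\]
Next, $w(b)\le\int_0^1P(|T-b|\le t/\sqrt y)\,dy$. For $|\bc|\le K$, Theorem \ref{t:margin}(a) gives
\[
\sum_j\Delta_jw(b_j)\le8t+2\sqrt{e_K(\bc)} .
\]
Because $2\Delta_jb_j=c_{j+1}^2-c_j^2$, every grid codebook satisfies
\[
\hat V(\bc)-V(\bc)-S(\bc)=\frac23\sum_k\sum_j\Delta_j\mathcal L_k(\Gamma_{k,b_j},b_j).
\]
Combining the last three displays with $\sum_j\Delta_j\le2$ yields
\[
|\hat V(\bc)-V(\bc)-S(\bc)|\le C\bigl[t\sqrt{e_K(\bc)}+\zeta'\bigr]\le\tfrac12e_K(\bc)+C\zeta' .
\]
Now $V(\bc)=\sup_{|\bc'|\le K}V(\bc')-e_K(\bc)$. Applying the bound to $\hat\bc_K$ and to $\bc^\circ$ proves \eqref{eq:sand} with $\zeta=C\zeta'$.

For finite $K$, an optimal codebook $\bc^*$ exists by compactness. It satisfies $\E[T\mid q_{\bc^*}(T)]=q_{\bc^*}(T)$, since otherwise the cell means would give a smaller risk. Keep its cells and round its points to the grid. By orthogonality the risk increases by at most $n^{-4/7}\le t^2$, and passing to the nearest rounded point can only reduce it. For $K=\infty$, the whole grid has risk at most $n^{-4/7}$.

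Given the data outside $G_k$, the $k$th term in braces in $S(\bc)$ has mean $V(\bc)+2\int q_{\bc}(\tau)B_k\,dP_X$. Since $B_k$ is bounded, Lemma \ref{l:max} gives
\begin{equation}\label{eq:S}
\E\sup_{\bc}|S(\bc)|+\E|\ate-\bar\tau|\le C(n^{-1/2}+\rho+\alpha).
\end{equation}
The last claim follows from \eqref{eq:V}, \eqref{eq:sand}, \eqref{eq:S} and the boundedness of $\ate$ and $\hat\theta_K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:fit}]
Let $\hat\Sigma=s'^{-1}\sum_i\bm\phi(X_i)\bm\phi(X_i)^\top$. Its expectation has eigenvalues in $[f_-/f_+,f_+/f_-]$. Each entry of $s'\hat\Sigma$ is a sum of bounded independent variables with total variance at most $Cs'$. Bernstein's inequality gives the first claim.

When the check succeeds, $\hat f(x)=\sum_ia_i\hat\varphi_k(Z_i)$ with $a_i=\bm\phi(x)^\top\hat\Sigma^{-1}\bm\phi(X_i)/s'$, so $|a_i|\le C/s'$. One coordinate of $\bm\phi$ is $\ind_{Q'}$, so the upper eigenvalue bound shows that at most $Cs'$ of the $a_i$ are non-zero. These coefficients reproduce polynomials of degree less than $\gamma$. Taylor's theorem at $x$ gives the bias bound, and Hoeffding's inequality gives the tail bound.
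\end{proof}

\begin{proof}[Proof of Lemma \ref{l:weights}]
We have $nh^{2\gamma+d}\asymp\log n$ and $\delta_n\asymp h^\gamma/\log n$. Since $\gamma\le d/2$, also $\|B_k\|_\infty\le Ch^{2\gamma}$. Whatever $C_1$ is, we will take $\kappa$ so small that, for large $n$,
\[
D\le\log n,\qquad 2^J\le h^{-1},\qquad 2^{-Jd}m\ge n^{\gamma/(2\gamma+d)} .
\]
In Steps 1 and 2, the constants $C$ do not depend on $C_1$ or $\kappa$.

\emph{Step 1: The local fits.} For large $n$, $Dm\ge h^{-2\gamma}(\log n)/C$. Lemma \ref{l:fit} gives the claim about $\hat\tau_k$ when $C_0$ is large. Fix such a $C_0$. Since $m^{-1}\le Ch^{2\gamma}$, the same lemma gives, for $j\le J$,
\begin{equation}\label{eq:levels}
|\E\hat f_{l,j}(x)-\tau(x)|\le C\Lambda2^{-j\gamma},\qquad |\hat f_{l,j}(x)-\tau(x)|_4\le C\Lambda2^{jd/2}.
\end{equation}

\emph{Step 2: The polynomial.} For $|v|\le1/\ell$ we have $|\sin(\ell\arcsin v)|\ge\ell|v|/2$, so the denominator of $\Phi$ is at least $\ell^3/8$. The integrand is non-negative and at most $v^{-4}$. Hence, on $[-1,1]$,
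\begin{equation}\label{eq:step}
0\le\Phi\le1,\qquad|\Phi(u)-\ind(u>0)|\le C\min\{1,(\ell|u|)^{-3}\}.
\end{equation}
By the Bernstein--Walsh inequality, a polynomial of degree at most $D$ that is bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^D$ on the unit circle. Cauchy's estimate gives $|\beta_r|\le3^D$.

Put $u=[\tau(x)-b]/(2\Lambda)$ and suppose $|u|\le1$. Let $\bar v_j=\E v_{l,j}$ for $j\le J$, and let $\bar v_{J+1}=u-\sum_{j\le J}\bar v_j$. By \eqref{eq:levels}, $|\bar v_j|\le C2^{-j\gamma}$ for $j\le J+1$, and $|v_{l,j}|_4\le C2^{jd/2}$ for $j\le J$. Expand $u^r=(\sum_{j\le J+1}\bar v_j)^r$. By independence of the batches, the terms with $j_1+\dots+j_r\le J$ sum to $\E\hat u_r$. Therefore
\[
|u^r-\E\hat u_r|\le\sum_{j_1+\dots+j_r>J}\ \prod_{l=1}^rC2^{-j_l\gamma}
\le2^{-J\gamma/2}\Bigl(C\sum_{j\ge0}2^{-j\gamma/2}\Bigr)^r .
\]
The sum in \eqref{eq:Phihat} has $\binom{J+r}{r}\le2^{J+D}$ terms, each a product of independent factors. Summing over $r$ gives
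\[
|\E\hat\Phi-\Phi(u)|\le C^D2^{-J\gamma/2},\qquad|\hat\Phi|_4\le C^D2^{J(1+d/2)} .
\]
Choose $C_1$ so that the first bound is at most $2^{-D}$. Then choose $\kappa$ so that the second is at most $n^{1/30}$. Truncation at $\pm n$ changes the mean by at most $\E\hat\Phi^4/n^3\le n^{-2}$.

\emph{Step 3: The weights.} The event $|\hat\tau_k(x)-\tau(x)|>\Lambda$ contributes at most $2n^{-4}$ to both $|\E\Gamma_{k,b}(x)|$ and $|\Gamma_{k,b}(x)|_4$. Outside this event, $\Gamma_{k,b}(x)=0$ unless $|\hat\tau_k(x)-b|\le\Lambda$, which forces $|u|\le1$. The pilot batch is independent of $\hat\Phi$. Since $2^{-D}\le C\ell^{-3}$, Step 2 gives
\[
|\E\Gamma_{k,b}(x)|\le C\min\{1,(\ell|u|)^{-3}\}+Cn^{-2},\qquad
|\Gamma_{k,b}(x)|_4\le2n^{1/30}\ind(|u|\le1)+2n^{-4}.
\]
Finally, $\ell|u|\asymp|\tau(x)-b|/\delta_n$. We always have $\omega_b(x)\ge\delta_n^2/4$, with $\delta_n\ge n^{-1/4}/\log n$, which absorbs the terms $n^{-2}$ and $n^{-4}$. When $|u|\le1$ we have $\omega_b(x)\ge(C\log n)^{-2}$. The two claims follow.
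\end{proof}

\begin{proof}[Proof of Lemma \ref{l:flat}]
Generation zero is $[0,1]^d$. Bisect each cube of generation $i-1$ along every axis, and shrink each of the $2^d$ pieces about its center by the factor $1-(i+1)^{-2}$. The resulting cubes form generation $i$. Label the children of each cube by $0,\dots,2^d-1$. Since $\prod_{i\ge1}[1-(i+1)^{-2}]=1/2$, the sides in generation $i$ lie in $[2^{-i-1},2^{-i}]$.

For each cube $Q$ of generation $i$, choose a smooth $\chi_Q\in[0,1]$ that equals one on $Q$ and is supported inside the unshrunk piece. We can arrange that its derivatives of order $r\le\lceil\gamma\rceil$ are at most $C[2^i(i+1)^2]^r$. Define
\[
f=\sum_{i=1}^j2^{-id}\sum_{Q\text{ in generation }i}\mathrm{label}(Q)\,\chi_Q .
\]
Supports within a generation are disjoint, so the $i$th term has H\"older norm at most $C2^{-id}[2^i(i+1)^2]^\gamma$. These bounds are summable because $\gamma<d$. Also $0\le f\le\sum_i(2^d-1)2^{-id}\le1$. On a cube of generation $j$, the labels of its ancestors and its own label are the digits of $f$ in base $2^d$. Each required value thus occurs on exactly one cube.
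\end{proof}

\begin{proof}[Proof of Lemma \ref{l:prior}]
In this proof $\pi$ is the circle constant. For $z=\sin\vartheta$ with $|\vartheta|\le\pi/2$, define
\[
F(\vartheta)=\cos(4\ell\vartheta)\left(\frac{\sin\ell\vartheta}{\ell\sin\vartheta}\right)^2,\qquad H_0(z)=\ell^{-1}F(\vartheta)\cos^3\vartheta,
\]
and put $H_0=0$ outside $[-1,1]$. Then $H_0(0)=1/\ell$ and $|H_0(z)|\le1/(\ell^3z^2)$. The derivative
\[
H_0'(z)=\ell^{-1}\bigl[F'(\vartheta)\cos^2\vartheta-3F(\vartheta)\cos\vartheta\sin\vartheta\bigr]
\]
is absolutely continuous and vanishes at $\pm1$.

The squared factor in $F$ is a Fej\'er kernel with mean $1/\ell$ and even frequencies up to $2\ell-2$. Thus $F$ is a trigonometric polynomial of degree at most $6\ell$ with $L_1$ norm at most $C/\ell$. Bernstein's inequality in $L_1$ bounds the norms of $F'$ and $F''$ by $C$ and $C\ell$. It follows that $\int|H_0''|\le1/\eta$ for a universal $\eta\in(0,1]$.

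We claim that $\int z^rH_0(z)\,dz=0$ for $r\le2\ell-3$. For odd $r$ this holds by symmetry. For even $r$, the substitution $z=\sin\vartheta$ gives the integral of $\cos(4\ell\vartheta)$ against a trigonometric polynomial with even frequencies up to $2\ell+2+r<4\ell$. The interval has length $\pi$, so the integral vanishes. Two integrations by parts now show that $H_0''$ is orthogonal to all polynomials of degree at most $2\ell-1$.

Let $\nu_1$ and $\nu_0$ have densities given by the positive and negative parts of $\eta H_0''$, completed to probability measures by equal atoms at zero. Their moments agree as required, and $H=\eta H_0$. Since $H'(z)=\nu_0(z,\infty)-\nu_1(z,\infty)$, the function $H$ is $1$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:mix}]
Condition on all $(X_i,A_i)$. Outcomes in different cubes are then independent under either prior. Let $n_Q$ be the number of treated labeled records in $Q$, and let $p_Q$ be the value of $1/2+\tau_0$ there. Relative to $U_Q=0$, the likelihood ratio of these records is
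\[
\prod_i(1+U_Qz_i)=\sum_{r\ge0}U_Q^r\mathsf e_r,\qquad z_i=\frac{M\psi_Q(X_i)(Y_i-p_Q)}{p_Q(1-p_Q)},
\]
where $\mathsf e_r$ is the $r$th elementary symmetric polynomial in the $z_i$. Under $U_Q=0$, the $z_i$ are independent and centered, with variances at most $6M^2$. The $\mathsf e_r$ are therefore orthogonal, with second moments at most $\binom{n_Q}{r}(6M^2)^r$. The expectation of this bound over the design is at most $\lambda^r/r!$.

In (a), the difference of the two mixed likelihood ratios involves only $r>r_0$, with coefficients at most two in absolute value. Apply the Cauchy--Schwarz and Jensen inequalities, and sum the total variation distances over at most $h^{-d}$ cubes. In (b), the expected conditional $\chi^2$ divergence in a cube is at most $\sum_{r\ge2}\lambda^r/r!$. It bounds the Kullback--Leibler divergence, which adds over cubes.
\end{proof}

\section{Proof of the main results}

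\begin{proof}[Proof of Theorem \ref{t:margin}]
(a) The shifted codebooks $\bc+s$ and $\bc-s$ both have risk at least $R_K$. For $s>0$, we have $(y+s)_++(y-s)_+-2y_+=(s-|y|)_+$. By \eqref{eq:loss},
\[
-2e_K(\bc)\le R(\bc+s)+R(\bc-s)-2R(\bc)=2s^2-2\sum_j\Delta_j\E(s-|T-b_j|)_+ .
\]
For $s>u>0$, it follows that
\[
\sum_j\Delta_jP(|T-b_j|\le u)\le\frac{s^2+e_K(\bc)}{s-u}.
\]
The choice $s=u+[u^2+e_K(\bc)]^{1/2}$ makes the right side equal to $2s\le4u+2\sqrt{e_K(\bc)}$. Let $u\downarrow0$ for the remaining case.

(b) Write $f(y)=\min_l\|y-c_l\|^2$ and $v=u(c_i-c_j)/\|c_i-c_j\|^2$. Using the point nearest to $y$ for both $y+v$ and $y-v$ gives
\[
f(y+v)+f(y-v)-2f(y)\le2\|v\|^2 .
\]
If $y$ lies in the stated event, use $c_i$ for $y+v$ and $c_j$ for $y-v$ instead. The bound improves to $2\|v\|^2+u-2v^\top(c_i-c_j)=2\|v\|^2-u$. By optimality, the left side has non-negative expectation at $y=\bm T$. The event thus has probability at most $2\|v\|^2/u$.
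\end{proof}

\begin{proof}[Proof of Theorem \ref{t:black}]
(a) Condition on the data outside $G_k$. For any weights, $\mathcal L_k(\Gamma_{k,b},b)$ has conditional mean
\[
\mathcal I_{k,b}=\int(\tau-b+B_k)\Gamma_{k,b}\,dP_X .
\]
It is the sum of two averages of at least $n/3$ i.i.d.\ terms, each bounded by $C|\Gamma_{k,b}(X_i)|$. Its conditional fourth central moment is therefore at most
\begin{equation}\label{eq:fourth}
Cn^{-2}\Bigl(\int\Gamma_{k,b}^2\,dP_X\Bigr)^2+Cn^{-3}\int\Gamma_{k,b}^4\,dP_X .
\end{equation}

Take $t=\max\{\varepsilon_n^{p/(p+1)},n^{-2/7}\}$, let $\Omega_k$ be the event in Assumption \ref{a:black}, and write $v=\hat\tau_k-\tau$. On $\Omega_k$, Markov's inequality gives
\[
P_X(|v|>t)\le t,\qquad\int|v|\ind(|v|>t)\,dP_X\le t^2 .
\]
For plug-in weights, $|\Gamma_{k,b}|\le\ind(|\tau-b|\le|v|)$. Splitting according to whether $|v|\le t$, we obtain
\[
|\mathcal I_{k,b}|\le tw(b)+t^2+\rho_n,\qquad P_X(\Gamma_{k,b}\ne0)\le w(b)+t .
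\]
Hence \eqref{eq:fourth} is at most $Cn^{-2}[w(b)+t]^2$, and $n^{-2}\le n^{-2/7}t^6$. Condition \eqref{eq:cond} holds with $a_{k,b}=\mathcal I_{k,b}$, and Lemma \ref{l:red} applies.

(b) Splitting the population by the sign of $T-\bar\tau$ shows that
\begin{equation}\label{eq:two}
\theta_K\ge(\E|T-\bar\tau|)^2\qquad(K\ge2).
\end{equation}
Compare $\check\tau$ with $(1+n^{-1/2})\check\tau$. Both belong to the class. The Kullback--Leibler divergence between the data distributions is at most $6\|\check\tau\|_\infty^2=6/64$, so their total variation distance is below $1/4$. The parameter is multiplied by $(1+n^{-1/2})^2$. With \eqref{eq:two}, this gives a lower bound $n^{-1/2}/C$.

For the second term we use arbitrarily fine sign perturbations, as in \citet{bkw}. The optimal codebook $\bc^*$ for $\check\tau(X)$ is equally spaced, with $\Delta_1=b_1=1/(8K)$. Put $t=\varepsilon^{p/(p+1)}/(8K)$. The interval $\{x:|\check\tau(x)-b_1|\le t/2\}$ has length $8t$. Divide it into $r$ equal pieces, and add $\pm t$ to $\check\tau$ on each piece with independent uniform signs. The perturbation has $L_p$ norm $t(8t)^{1/p}\le\varepsilon$.

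In prior expectation, $\bar\tau$ is unchanged and, by Jensen's inequality, no $\Psi(b_j)$ decreases. The value $\Psi(b_1)$ increases by the integral of $(t-|\check\tau-b_1|)/2$ over the interval, which is at least $2t^2$. As $r\to\infty$, these finitely many quantities concentrate at their prior means. By \eqref{eq:V}, $\theta_K$ then increases by at least $3\Delta_1t^2$ with prior probability tending to one.

If no two labeled covariates fall in the same piece, the outcomes have the same conditional law under the mixture as under $\check\tau$. The total variation distance thus tends to zero as $r\to\infty$, and Le Cam's method completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(a)]
Let $a\in(0,1/8]$ be a sufficiently small constant. For a fixed smooth $\psi$ supported in $(0,1)^d$, let $\psi_Q$ be its rescaling to a cube $Q$ of side $h$. For disjoint cubes and $|U_Q|\le1$, the function $ah^\gamma\sum_QU_Q\psi_Q$ belongs to $\mathcal H(\gamma,Ca)$. The symbols $h$ and $\ell$ are chosen afresh in this proof.

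\emph{Step 1: The first two terms.} The two-point argument following \eqref{eq:two}, applied to $\tau(x)=ax_1$, gives $n^{-1/2}/C$ for all $K\ge2$.

Next take $h=\lceil n^{2/(4\gamma+d)}\rceil^{-1}$, $M=ah^\gamma$, $\tau_0=0$, and a non-zero $\psi$ with $|\psi|\le1$ and $\int\psi=0$. Use all cubes of the regular partition in Lemma \ref{l:mix}(b). Then $\lambda\le6a^2h^{d/2}$, so the divergence is at most $36a^4$. The parameter is zero under the first prior. By \eqref{eq:two}, it is at least $(M\int|\psi|)^2$ under the second. This gives $n^{-4\gamma/(4\gamma+d)}/C$.

For the third term, we may assume $\min(\delta_n,K^{-1})\ge n^{-1/4}$, since otherwise it is smaller than $n^{-1/2}$. For large $n$ this implies $\gamma<d/2$ and $K<\infty$.

\emph{Step 2: The first prior.} For a constant $a'>0$ to be chosen after $a$, put
\[
s=a'\min(\delta_n,K^{-1}),\qquad\ell=\lceil(3+d/\gamma)\log n\rceil,\qquad M=s\ell,\qquad h=(M/a)^{1/\gamma}.
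\]
Take $\eta,\nu_0,\nu_1,H$ from Lemma \ref{l:prior}. Let $\tau_0=af$, with $f$ from Lemma \ref{l:flat}, and choose the generation so that the spacing of the levels of $\tau_0$ lies in $(2^{-d}\eta s/4,\eta s/4]$. Call the cubes of that lemma \emph{plateaus}. Every point of $[0,a]$ is within $\eta s/4$ of the level of a plateau.

The plateaus have sides of order $s^{1/d}$. Since $s\le\delta_n$ is polynomially small and $\gamma<d$, we have $h=o(s^{1/d})$. We can thus pack each plateau with disjoint cubes $Q$ of side $h$ whose total volume is at least $s/C$. Choose $\psi\in[0,1]$ with $\int\psi\ge1/2$, and let
\[
\tau=\tau_0+M\sum_QU_Q\psi_Q .
\]
For small $a$ and large $n$, all these functions lie in $\mathcal H(\gamma,L)$ and are bounded by $1/4$. Under the first prior, the $U_Q$ are i.i.d.\ with law $\nu_0$.

\emph{Step 3: The second prior.} Let $\bar P_0$ be the law of $\tau(X)$ when $\tau$ is drawn from the first prior independently of $X$. Formula \eqref{eq:V} defines $\theta_K(\bar P_0)$. Let $\bc^*$ be an optimal codebook for $\bar P_0$. We may take it inside $[-M,a+M]$, which contains the support.

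For large $n$, each of $(-\infty,a/4+M]$ and $[3a/4-M,\infty)$ has $\bar P_0$-probability at least $2^{-d}/5$. Also, $\theta_K(\bar P_0)$ is the variance of $q_{\bc^*}$ under $\bar P_0$, so it is at most $(\sum_j\Delta_j)^2$. By \eqref{eq:two}, $\sum_j\Delta_j\ge a_1$ for a constant $a_1>0$ depending only on $a$ and $d$.

Call $j$ \emph{good} if $b_j\in[0,a]$ and $\Delta_j\ge32s$. The gaps with $b_j\notin[0,a]$ sum to at most $4M$. Those with $\Delta_j<32s$ sum to at most $32sK\le32a'$. For small $a'$ and large $n$,
\begin{equation}\label{eq:good}
\sum_{j\text{ good}}\Delta_j\ge a_1/2 .
\end{equation}
For each good $j$, choose a plateau whose level $y_j$ satisfies $|y_j-b_j|\le\eta s/4$. These plateaus are distinct. The second prior replaces $\nu_0$ by $\nu_1$ on all their cubes and leaves the other cubes unchanged. Let $\bar P_1$ be the resulting law of $\tau(X)$. It has the same mean as $\bar P_0$.

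\emph{Step 4: Separation.} Let $x$ lie in a cube $Q$ of the plateau chosen for $j$, with $\psi_Q(x)>0$. The prior expectation of $(\tau(x)-b_i)_+$ changes by
\[
M\psi_Q(x)\,H\!\left(\frac{b_i-y_j}{M\psi_Q(x)}\right).
\]
For $i=j$, Lemma \ref{l:prior} shows that the change is at least $\eta s[\psi_Q(x)-1/4]$. For $i\ne j$, we have $|b_i-b_j|\ge16s$, so its absolute value is at most $\eta s^3/(b_i-y_j)^2\le4\eta s^3/(b_i-b_j)^2$. Both bounds also hold when $\psi_Q(x)=0$.

For $i\ne j$ and $z\in[c_i^*,c_{i+1}^*]$, we have $\Delta_j/2\le|z-b_j|\le2|b_i-b_j|$. Hence
\[
\sum_{i\ne j}\frac{\Delta_i}{(b_i-b_j)^2}\le4\int_{|z-b_j|\ge\Delta_j/2}\frac{dz}{(z-b_j)^2}=\frac{16}{\Delta_j}.
\]
Averaged over $Q$, the prior expectation of $2\sum_i\Delta_i(\tau(x)-b_i)_+$ therefore increases by at least
\[
\frac{\eta s\Delta_j}{2}-\frac{128\eta s^3}{\Delta_j}\ge\frac38\eta s\Delta_j .
\]
Multiply by the packed volume, which is at least $s/C$, and sum over good $j$. By \eqref{eq:good}, $V(\bc^*)$ increases by at least $s^2/C$ from $\bar P_0$ to $\bar P_1$. Since $\bc^*$ is optimal for $\bar P_0$ and feasible for $\bar P_1$,
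\begin{equation}\label{eq:sep}
\theta_K(\bar P_1)-\theta_K(\bar P_0)\ge s^2/C .
\end{equation}

\emph{Step 5: Concentration.} Let $\E_i$ denote expectation under the prior that defines $\bar P_i$. Since $\Psi(-1)=\bar\tau+1$, formula \eqref{eq:V} gives
\[
|\theta_K-\theta_K(\bar P_i)|\le8\sup_{|b|\le1}|\Psi(b)-\E_i\Psi(b)| .
\]
Up to a constant, $\Psi(b)$ is a sum of at most $h^{-d}$ independent terms, each with range at most $2Mh^d$. It is also $1$-Lipschitz in $b$. Apply Hoeffding's inequality on a grid of mesh $1/n$. With probability at least $7/8$, the supremum is at most
\[
CMh^{d/2}\sqrt{\log n}+2/n\le C(s\log n)^{1+d/(2\gamma)}\sqrt{\log n}+2/n .
\]
This is $o(s^2)$ uniformly in $K$, because $d/(2\gamma)>1$ and $a'n^{-1/4}\le s\le\delta_n$.

\emph{Step 6: Indistinguishability.} In Lemma \ref{l:mix}(a), $\lambda=6a^{-d/\gamma}nM^{(2\gamma+d)/\gamma}$. Since $M\le a'(4+d/\gamma)(\log n/n)^{\gamma/(2\gamma+d)}$, we have $\lambda\le\log n$ for small $a'$. Thus
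\[
\sum_{r\ge2\ell}\lambda^r/r!\le e^{-2\ell}e^{e\lambda}\le n^{-3-2d/\gamma}.
\]
For large $n$ we have $h^{-d}\le n^{d/\gamma}$, so the total variation distance is at most $1/n$. Le Cam's method, \eqref{eq:sep} and Step 5 give the lower bound $s^2/C$. This is the third term of $r_{n,K}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(b)]
We work under Assumption \ref{a:nuis}, which includes the case of known $\pi$. At $\gamma=d/2$ we have $\delta_n^2=n^{-1/2}(\log n)^{-3/2}$, so it suffices to treat $\gamma\le d/2$. We verify \eqref{eq:cond} with $t=\delta_n$ and $\Omega_k=\{\|B_k\|_\infty\le\rho_n\}$. Condition on a nuisance fold for which $\Omega_k$ holds. For large $n$, $\|B_k\|_\infty\le t$, and so
\begin{equation}\label{eq:loc}
|\tau-b+B_k|\,\omega_b^{1/2}\le2t .
\end{equation}
Let $\mathcal I_{k,b}$ be as in the proof of Theorem \ref{t:black}, and put $a_{k,b}=\E\mathcal I_{k,b}$. By Lemma \ref{l:weights} and \eqref{eq:loc}, $|a_{k,b}|\le Ctw(b)$.

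The integral $\mathcal I_{k,b}$ is a sum of independent contributions $\mathcal I_Q$ from the cubes. Minkowski's inequality, Lemma \ref{l:weights}, \eqref{eq:loc} and the Cauchy--Schwarz inequality give
\[
|\mathcal I_Q|_4^2\le Cn^{1/10}t^2\Bigl(\int_Q\omega_b^{1/2}\,dP_X\Bigr)^2\le Cn^{1/10}t^2h^d\int_Q\omega_b\,dP_X .
\]
Since $t^2h^d\le C/n$,
\[
\E(\mathcal I_{k,b}-a_{k,b})^4\le C\Bigl(\sum_Q|\mathcal I_Q|_4^2\Bigr)^2\le Cn^{-9/5}w(b)^2 .
\]
By Minkowski's inequality and Lemma \ref{l:weights}, the expectation of \eqref{eq:fourth} is at most $Cn^{1/5}[n^{-2}w(b)^2+n^{-3}w(b)]$. Therefore $F_{k,b}=\mathcal L_k(\Gamma_{k,b},b)-a_{k,b}$ satisfies
\[
\E F_{k,b}^4\le Cn^{-9/5}[w(b)+t]^2 .
\]
Finally, $t\ge n^{-1/4}/\log n$ and $9/5>2/7+3/2$. Thus $n^{-9/5}\le Cn^{-2/7}t^6$, and $t\ge n^{-2/7}$ for large $n$. Lemma \ref{l:red} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(c)]
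Since $0\le\TTH-\theta_K\le K^{-2}$, it suffices to estimate $\TTH$. We may assume $\gamma\le d/4$, by lowering $\gamma$ if necessary. We use a second-order estimator \citep{robins} with empirical Gram matrices \citep{mnr}.

Partition $[0,1]^d$ into cubes of side $h=\lceil n^{2/(4\gamma+d)}\rceil^{-1}$. Let $\bm\phi_Q$ be a Lebesgue-orthonormal basis of the polynomials of degree less than $\gamma$ on $Q$, extended by zero. The matrix $\Sigma_Q=\E[\bm\phi_Q(X)\bm\phi_Q(X)^\top]$ has eigenvalues in $[f_-,f_+]$. Let $\hat\Sigma_Q$ be its sample version on $G_3$, with eigenvalues truncated to that interval. With $n'=n/3$, define
\begin{equation}\label{eq:U}
\tilde\theta=\frac1{n'(n'-1)}\sum_{\substack{i,j\in I_1\\ i\ne j}}\hat\varphi_1(Z_i)\hat\varphi_1(Z_j)\sum_Q\bm\phi_Q(X_i)^\top\hat\Sigma_Q^{-1}\bm\phi_Q(X_j)-(\PP_{I_1}\hat\varphi_1)^2 .
\end{equation}
The last term estimates $\bar\tau^2$ with mean absolute error at most $C(n^{-1/2}+\rho_n+\alpha_n)$.

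Condition on $G_2$ and $G_3$. The kernel of the $U$-statistic is bounded by $Ch^{-d}$ and vanishes unless both points lie in the same cube. The conditional variance is thus at most $C(n^{-1}+n^{-2}h^{-d})$. The conditional mean is $\sum_Q\bm m_Q^\top\hat\Sigma_Q^{-1}\bm m_Q$, where $\bm m_Q=\int\bm\phi_Q(\tau+B_1)\,dP_X$. Bessel's inequality gives $\sum_Q\|\bm m_Q\|^2\le C$.

Truncating eigenvalues is a projection onto a convex set in Frobenius norm, so $\E\|\hat\Sigma_Q^{-1}-\Sigma_Q^{-1}\|\le C(Nh^d)^{-1/2}$. The $\bm m_Q$ depend only on $G_2$. Replacing $\hat\Sigma_Q$ by $\Sigma_Q$ therefore costs at most $Cn^{-1}h^{-d/2}$ in expectation when $N\ge n^2$.

After this replacement, the mean is $\|\Pi(\tau+B_1)\|_2^2$, where $\Pi$ is the $L_2(P_X)$ projection onto the piecewise polynomials. It differs from $\|\tau\|_2^2$ by at most $\|\tau-\Pi\tau\|_2^2+C\|B_1\|_\infty\le C(h^{2\gamma}+\|B_1\|_\infty)$. Both $h^{2\gamma}$ and $n^{-1}h^{-d/2}$ are of order $n^{-4\gamma/(4\gamma+d)}$, which proves the claim.
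\end{proof}

\begin{proof}[Proof of Theorem \ref{t:limit}]
In either case, the preceding proofs verify the conditions of Lemma \ref{l:red} with $t^2+\rho_n=o(n^{-1/2})$. Thus \eqref{eq:sand} holds with probability tending to one, and $\zeta=o_p(n^{-1/2})$. Together with \eqref{eq:S}, this gives $e_K(\hat\bc_K)=o_p(1)$. Also $\|\hat\tau_k-\tau\|_2=o_p(1)$, by boundedness in case (i) and by Lemma \ref{l:weights} in case (ii).

\emph{Step 1: The leading process.} For non-decreasing $q:[-1,1]\to[-1,1]$, put
\[
S^\circ(q)=(\PP_N-P)[2q(T)T-q(T)^2]+\PP_n[2q(T)\xi],
\]
where $\PP_N$ and $\PP_n$ average over all records and over labeled records. With $q=q_{\bc}(T)$,
\[
S(\bc)-S^\circ(q_{\bc})=\frac13\sum_k\bigl\{(\PP_{G_k}-\PP_{I_k})[2q(\hat\tau_k-\tau)]+\PP_{I_k}[2q(\hat\varphi_k-\varphi^*)]\bigr\}.
\]
The $k$th term has conditional mean at most $2\|B_k\|_1$ in absolute value. Both $\hat\tau_k-\tau$ and $\hat\varphi_k-\varphi^*$ tend to zero in $L_2$ in probability. By Lemma \ref{l:max}, the difference is $o_p(n^{-1/2})$ uniformly in $\bc$. The same argument gives
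\begin{equation}\label{eq:ate}
\ate-\bar\tau=(\PP_N-P)T+\PP_n\xi+o_p(n^{-1/2}).
\end{equation}
Bounded monotone functions have $L_2$ bracketing entropy $O(1/\epsilon)$ at radius $\epsilon$ \citep[Theorem 2.7.5]{vw}. Since $T$ and $\xi$ are bounded, both function classes in $S^\circ$ are Donsker. Hence $\sqrt nS^\circ$ is asymptotically equicontinuous in the $L_2$ distance between the variables $q(T)$.

\emph{Step 2: Nearly optimal codebooks.} Let $K$ be finite, and regard codebooks as points of $[-1,1]^K$ with repetitions allowed. If $e_K(\bc_n)\to0$, every subsequence has a further subsequence converging to an optimal codebook $\bc^*$. By Theorem \ref{t:margin}(a) with $u=0$, $T$ almost surely avoids the boundaries of $\bc^*$. Along that subsequence, $q_{\bc_n}(T)\to q_{\bc^*}(T)$ almost surely and in $L_2$.

Let $\mathcal Q_K$ be the set of nearest-point maps of optimal codebooks. It follows that the $L_2$ distance from $q_{\hat\bc_K}$ to $\mathcal Q_K$ is $o_p(1)$. The same subsequence argument shows that rounding changes the maps in $\mathcal Q_K$ by $o(1)$ in $L_2$, uniformly. For $K=\infty$, let $\mathcal Q_\infty$ contain only the identity. The corresponding statements then follow from $\E[q_{\bc}(T)-T]^2=e_\infty(\bc)$.

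By \eqref{eq:sand} and Step 1,
\[
\hat V(\hat\bc_K)-\sup_{|\bc|\le K}V(\bc)=\sup_{q\in\mathcal Q_K}S^\circ(q)+o_p(n^{-1/2}).
\]
Subtract $\ate^2-\bar\tau^2$ using \eqref{eq:ate}. For $g=q(T)-\bar\tau$ with $q\in\mathcal Q_K$, we have
\[
2q(T)T-q(T)^2-2\bar\tau T=2gT_0-g^2-\bar\tau^2,\qquad\E(2gT_0-g^2)=\theta_K .
\]
This is the stated expansion. The final truncation is inactive with probability tending to one.

\emph{Step 3: Normality and the variance estimate.} If $\mathcal G_K=\{g\}$, then $\sqrt n$ times the leading term is a sum of independent centered variables bounded by $Cn^{-1/2}$. Its variance is $\sigma_K^2$ because $\E(\xi\mid X)=0$. The Lindeberg--Feller theorem applies.

By Lemma \ref{l:max} with $T'=\hat\tau_k(X)$, the sample moments that form $\hat\sigma_K^2$ are within $o_p(1)$ of their conditional means, uniformly over codebooks. It remains to check that $q_{\hat\bc_K}(\hat\tau_k)\to g+\bar\tau$ in $L_2$ in probability. For finite $K$, this follows from the subsequence argument of Step 2, because $(\bc,y)\mapsto q_{\bc}(y)$ is continuous wherever $y$ is not a boundary of $\bc$. For $K=\infty$, it follows from $|q_{\bc}(\hat\tau_k)-T|\le|q_{\bc}(T)-T|+2|\hat\tau_k-T|$. Hence $\hat\sigma_K^2-\sigma_K^2=o_p(1)$, and Slutsky's theorem completes the proof.
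\end{proof}

\end{document}
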